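# Exact Convex Reformulations of a Horizontal Linear Complementarity Problem: Existence and Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The power penalty approach to the Horizontal Linear Complementarity Problem (HLCP) rests on rewriting it as a monotone problem. We determine when this is possible if auxiliary variables are allowed. A pair of real matrices has a monotone affine reformulation that reproduces the whole solution set for every right-hand side if and only if all solution sets are convex and the solvable right-hand sides form a convex set. The reformulation can then be a convex quadratic program whose objective is a linear function plus one square, and the square cannot always be omitted. For integer pairs with these properties, reformulations and Boolean circuits that solve the problem can be converted into each other in polynomial time. In particular, an integer $P_*(\kappa)$ pair of encoding length $L$ has an exact convex reformulation of size polynomial in $L$ and $\kappa$. When the HLCP is solvable, the power penalty method applied to the reformulation approaches the solution set at the rate $O(\lambda^{-k})$.

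**Keywords:** Convex quadratic program, hidden monotonicity, horizontal linear complementarity problem, power penalty methods, sufficient matrices

## INTRODUCTION

We study the following problem:

**Problem 1:** For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x,y\in\mathbb R^n$ with:

$$Ax-By=q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0\tag{1}$$

Changing the signs of $x,y,q$ gives the convention of Hu *et al.* (2013). The power penalty methods of Wang and Yang (2008) and Huang and Wang (2010) were analysed under monotonicity assumptions. To use them, Hu *et al.* (2013) rewrote Problem 1 as a variational inequality in $2n$ variables and assumed that its matrix is positive definite. Their matrix does not depend on $q$, and $q$ enters the new problem linearly. This raises two questions. Which pairs $(A,B)$ become monotone under some reformulation of this kind? How large must the reformulation be?

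Several partial answers are known. Mangasarian (1976) found classes of linear complementarity problems (LCPs) for which one linear program gives a solution. Cottle *et al.* (1989) showed that all solution sets of an LCP are convex exactly when its matrix is column sufficient, but the quadratic program that they associate with it is generally nonconvex. Interior-point methods solve $P_*(\kappa)$ problems in time polynomial in the input length and $\kappa$ (Kojima *et al.*, 1991; Ma *et al.*, 2026). E.-Nagy and Végh (2026) combined these methods with diagonal scaling, and gave sufficient $3\times3$ matrices that no scaling makes monotone.

A second line of work represents functions. Hempel *et al.* (2015) obtained continuous piecewise affine functions as linear images of solutions of parametric linear programs. The preprint *Virtual extended formulations from efficient optimization* (2026) addresses questions of Hertrich and Loho (2024). It computes efficiently evaluable support functions of integral polytopes with polynomially many maxima and linear operations. Our Lemma 5 is a simulation of the same general kind, and we do not claim that idea as new. These results concern continuous single-valued maps. The solution map of Problem 1 can jump, and its values can be empty or unbounded.

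We answer both questions. Theorem 1 characterizes the real pairs that have an exact monotone reformulation. Theorem 2 shows, for integer pairs in that class, that every algorithm for Problem 1 yields a convex reformulation with polynomial overhead. The main new step is Proposition 1, which realizes discontinuous switches between supports inside one convex program.

We write $E=[A,-B]$ and $z=(x,y)$. The column $i$ of $E$ is $E_i$, the unit vectors are $e_i$, and $e$ is the vector of ones. The index complementary to $i\in\{1,\dots,2n\}$ is $i'$. The operation $[u]_+=\max\{u,0\}$ and powers act componentwise. The next section treats existence. The two after it treat size and the penalty method.

## THE PROBLEM AND ITS CONVEX FORMULATION

Let $F(q)=\{z\ge0:Ez=q\}$, and let $S(q)$ be the solution set of Problem 1. Let $\mathcal I(q)$ be the union of the supports of the points of $S(q)$. A solution is *basic* if the columns in its support are independent.

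A *monotone lift* of $(A,B)$ consists of a positive semidefinite matrix $M$, not necessarily symmetric, and affine maps $\ell,\Pi$ such that for every $q\in\mathbb R^n$:

$$S(q)=\{\Pi(w,q):\ w\ge0,\ Mw+\ell(q)\ge0,\ w^T(Mw+\ell(q))=0\}\tag{2}$$

Monotone mixed LCPs take this form after their free variables are split. So does the following problem, through its optimality conditions.

**Problem 2:** For a fixed vector $f$ and fixed matrices $C,G,R$:

$$\text{minimize }\ (f^Tw)^2+q^TCw\quad\text{subject to }\ Gw\ge Rq\tag{3}$$

We call Problem 2 a *convex form* of $(A,B)$ if a fixed linear map $P$ takes its optimal set onto $S(q)$ for every $q\in\mathbb R^n$. In particular, it has no optimal solution when $S(q)$ is empty. We use the following assumption:

**A1:** Every set $S(q)$ is convex, and $\{q:S(q)\ne\emptyset\}$ is convex.

**Remark 1:** For $B=I$, A1 says that $A$ is column sufficient and belongs to $Q_0$. It holds whenever Problem 1 is uniquely solvable for all $q$, and hence under the assumption of Hu *et al.* (2013). It also holds for all $P_*(\kappa)$ pairs (Corollary 2).

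**Lemma 1:** Under A1:

(a) If $F(q)\neq\emptyset$, then $S(q)\ne\emptyset$.

(b) $\mathcal I(q)$ never contains both $i$ and $i'$, and $E$ has rank $n$.

(c) Every $z\in S(q)$ can be written as $\bar z+d$, where $\bar z$ is a convex combination of basic solutions, $d\ge0$ and $Ed=0$. Moreover, there is $\pi\in\mathbb R^n$ with:

$$E^T\pi\ge0,\qquad q^T\pi=0,\qquad d_i\le(E^T\pi)_{i'}\ \text{ for all }i$$

**Proof:** (a) The solvable right-hand sides form a convex cone. It contains every $E_i$, because $e_i\in S(E_i)$.

(b) If $i,i'\in\mathcal I(q)$, the midpoint of two suitable solutions violates complementarity. If $(A+B)u=0$, then $([u]_+,[-u]_+)$ and $([-u]_+,[u]_+)$ solve Problem 1 for the same $q$, which forces $u=0$. Thus $A+B$ is nonsingular and $E$ has rank $n$.

(c) The points of $F(q)$ supported within the support of $z$ form a pointed polyhedron contained in $S(q)$. Its vertices are basic solutions. This gives $z=\bar z+d$, with $z+sd\in S(q)$ for all $s\ge0$.

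Let $d_i>0$, and suppose that some point of $F(q)$ has coordinate $i'$ equal to $\theta>0$. By (a), there is $\hat z\in S(q-\theta E_{i'})$. For large $s$, both

$$\hat z-\hat z_ie_i+\theta e_{i'}\qquad\text{and}\qquad z+sd-\hat z_ie_i$$

lie in $S(q-\hat z_iE_i)$. The first is positive at $i'$ and the second at $i$, contradicting (b).

So coordinate $i'$ vanishes on $F(q)$. Linear programming duality gives $\pi^i$ with $E^T\pi^i\ge e_{i'}$ and $q^T\pi^i=0$. Take $\pi=\sum_{d_i>0}d_i\pi^i$. ∎

A *network* is a recursion:

$$p(q)=[Np(q)+Wq]_+\tag{4}$$

with $N$ strictly lower triangular. Its *length* is the dimension of $p$, and its *outputs* are linear functions of $p(q)$. A real value $\theta$ can be stored as $[\theta]_+$ and $[-\theta]_+$. Hence any finite sequence of linear combinations, maxima and minima of the inputs is carried out by a network of proportional length.

A *support test* is a network with everywhere nonnegative outputs $h_\alpha(q),c_\alpha(q)$, indexed by a disjoint union $\mathcal A_1\cup\dots\cup\mathcal A_{2n}$, such that the functions

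$$\sigma_i(q)=\sum_{\alpha\in\mathcal A_i:\ c_\alpha(q)=0}h_\alpha(q)$$

satisfy, for all $q$ and $i$:

- **T1:** If $\sigma_i(q)>0$, then $i\in\mathcal I(q)$.
- **T2:** Every basic solution $z\in S(q)$ satisfies $z_i\le\sigma_i(q)$.

Each $c_\alpha$ acts as a switch, so $\sigma_i$ may be discontinuous.

**Proposition 1:** Under A1, a support test of length $m$ with $m'$ outputs gives a convex form with $O(n+m+m')$ variables and constraints. For rational data, the form is computable in polynomial time.

**Proof:** Replace $p_j$ by $\delta^jp_j$, where $1/\delta=4(1+\|N\|_1)$ and $\|N\|_1$ is the induced $l_1$-norm. We may then assume $\|N\|_1\le1/4$. Write the outputs as $h=Hp(q)$ and $c=Kp(q)$. Put $1/\gamma=2+2(\sum|H_{\alpha j}|)(\sum|K_{\alpha j}|)$, so that:

$$\gamma\|K^T\xi\|_\infty\le\tfrac12e^Tp\quad\text{whenever }p\ge0\text{ and }0\le\xi\le Hp\tag{5}$$

With $w=(z,p,u,\xi,\pi)$ and $Pw=z$, consider this instance of Problem 2:

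$$\begin{aligned}
\text{minimize}\quad&(e^Tp)^2+q^T(\pi-W^Tu)\\
\text{subject to}\quad&p\ge0,\qquad (I-N)p\ge Wq,\\
&u\ge0,\qquad (I-N)^Tu\le(e^Tp)e-\gamma K^T\xi,\\
&0\le\xi\le Hp,\qquad E^T\pi\ge0,\qquad Ez=q,\\
&0\le z_i\le\textstyle\sum_{\alpha\in\mathcal A_i}\xi_\alpha+(E^T\pi)_{i'}\quad\text{for all }i
\end{aligned}\tag{6}$$

Fix $q$, and put $p^*=p(q)$ and $\tau^*=e^Tp^*$. Let $Y$ be the set of $p$ satisfying the first line of constraints. It contains $p^*$. For $p\in Y$ and $g=p-p^*$, we have $p\ge[Np+Wq]_+\ge p^*-|Ng|$. Hence $\|[-g]_+\|_1\le\|g\|_1/4$ and:

$$e^T(p-p^*)=\|g\|_1-2\|[-g]_+\|_1\ge\tfrac12\|p-p^*\|_1\tag{7}$$

Take a feasible point of (6), and put $\tau=e^Tp\ge\tau^*\ge0$. Then:

$$u^TWq\le u^T(I-N)p^*\le\tau\tau^*-\gamma\xi^Tc$$

Its objective value is therefore at least:

$$\tau(\tau-\tau^*)+\gamma\xi^Tc+z^TE^T\pi\tag{8}$$

All three terms are nonnegative.

Suppose that the objective value is zero. Then $\tau=\tau^*$, so $p=p^*$ by (7). Also $\xi_\alpha=0$ whenever $c_\alpha>0$, and $z_i(E^T\pi)_i=0$ for all $i$. Thus $z_i\le\sigma_i(q)+(E^T\pi)_{i'}$. If $z_i$ and $z_{i'}$ were both positive, then $\sigma_i(q)$ and $\sigma_{i'}(q)$ would both be positive. This contradicts T1 and Lemma 1(b). Hence $z\in S(q)$.

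Conversely, let $z\in S(q)$. Take $p=p^*$ and $\pi$ from Lemma 1(c). Put $\xi_\alpha=h_\alpha$ if $c_\alpha=0$, and $\xi_\alpha=0$ otherwise. By T2, the last two lines of constraints hold. Put $o=\tau^*e-\gamma K^T\xi$. By (5) and (7), $p^*$ minimizes $o^Tp$ over $Y$. Duality gives $u\ge0$ with $(I-N)^Tu\le o$ and:

$$u^TWq=o^Tp^*=(\tau^*)^2$$

This is a feasible point of (6) with objective value zero.

So the optimal set projects onto $S(q)$ when $S(q)\ne\emptyset$. When $S(q)=\emptyset$, (6) is infeasible by Lemma 1(a). The claims on size and time follow from the construction. ∎

**Theorem 1:** For real matrices $A,B$, the following are equivalent:

(a) $(A,B)$ has a monotone lift.

(b) A1 holds.

(c) $(A,B)$ has a convex form with $O(n3^n)$ variables and constraints.

**Proof:** We have noted that (c) implies (a). A monotone LCP has a convex solution set and is solvable exactly when it is feasible (Cottle *et al.*, 1992, Section 3.1). Hence (a) implies (b).

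Assume (b). For a set $J$ of independent columns, let $Z_J$ be a left inverse of $E_J$, padded with zero rows outside $J$. For each such $J$ containing no complementary pair, and each $i\in J$, put an index $\alpha$ in $\mathcal A_i$ with:

$$h_\alpha=[(Z_Jq)_i]_+,\qquad c_\alpha=\|EZ_Jq-q\|_1+\|[-Z_Jq]_+\|_1$$

Then $c_\alpha=0$ exactly when $Z_Jq\in S(q)$, which gives T1. A basic solution with support $J$ equals $Z_Jq$, which gives T2. There are at most $3^n$ sets $J$, so Proposition 1 gives (c). ∎

The square in (3) cannot be dropped, even if constant terms are allowed.

**Proposition 2:** Let $A=\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $B=I$. This pair satisfies A1. There is no linear program

$$\text{minimize }\ c_0^Tw+q^TCw\quad\text{subject to }\ Gw\ge r_0+Rq$$

whose optimal set is mapped onto $S(q)$ for every $q$ by a fixed affine map of $(w,q)$.

**Proof:** The problem is monotone and always feasible. So A1 holds and every $S(q)$ is nonempty. Suppose that such a program exists. Write the polyhedron of feasible pairs $(w,q)$ as a polytope plus a polyhedral cone $\mathcal R$. The cone $\mathcal R$ projects onto the whole $q$-space.

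If $(w,0)\in\mathcal R$, then $c_0^Tw+q^TCw\ge0$ for all $q$, so $Cw=0$. By adding a point $(\tilde w,-q)\in\mathcal R$, we see that $Cw$ depends only on $q$ for $(w,q)\in\mathcal R$. This dependence is additive and positively homogeneous, hence a linear map $\psi(q)$. Therefore $Cw-\psi(q)$ is bounded over all feasible pairs.

Let $w^1,w^2$ be optimal for $q^1=(s+1,s)$ and $q^2=(s,s+1)$, where $s>0$. Then $Cw^1-Cw^2$ stays bounded as $s\to\infty$. The point $w^j$ minimizes $c_0^Tw$ subject to $Gw\ge r_0+Rq^j$ and $Cw=Cw^j$, and every such minimizer is optimal for $q^j$.

Nonempty optimal sets of a linear program with fixed cost and matrix depend Lipschitz continuously on the right-hand side (Mangasarian and Shiau, 1987). So the distance between $S(q^1)$ and $S(q^2)$ stays bounded. But their unique points have $x=(s+1,0)$ and $x=(0,s+1)$, a contradiction. ∎

## SIZE ANALYSIS

In this section $A,B$ are integer matrices satisfying A1, while $q$ remains real. Put:

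$$L=\sum_{i,j}\bigl(1+\lceil\log_2(1+|E_{ij}|)\rceil\bigr)\ge2n^2,\qquad\Delta=2^L$$

Every minor of $E$ has absolute value at most $\Delta$. A *solver* is a Boolean circuit that, for each integer $q$ with $\|q\|_\infty\le2^{4L^2}$, returns a rational point of $S(q)$ or reports that there is none. We shall turn a solver into a support test.

Call $a\in\mathbb Z^n$ *short* if $\|a\|_\infty\le\Delta$. Since $E$ has rank $n$, every basic solution equals $Z_Jq$ for a basis $J$ of $n$ columns. By Cramer's rule, each row of $Z_J$ is a short vector divided by an integer in $[1,\Delta]$.

**Lemma 2:** (a) If $a^T\omega$ and $a^Tq$ have the same sign for every short $a$, then $\mathcal I(\omega)=\mathcal I(q)$.

(b) For integer $\omega$, put $\hat\omega=2\Delta\omega-E_i$. If $i\in\mathcal I(\omega)$, then $S(\hat\omega)$ is nonempty and all its points vanish at $i'$. If $i\notin\mathcal I(\omega)$, then no point of $S(\hat\omega)$ vanishes at $i'$.

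**Proof:** (a) Decompose $z\in S(q)$ by Lemma 1(c), and replace each basic solution $Z_Jq$ by $Z_J\omega$. The result lies in $F(\omega)$ and has the same support as $z$. Thus $\mathcal I(q)\subseteq\mathcal I(\omega)$, and the converse is symmetric.

(b) If $i\in\mathcal I(\omega)$, then either a basic solution is positive at $i$, or $z_i$ is unbounded on $S(\omega)$. In both cases some solution has $z_i\ge1/\Delta$. Then $2\Delta z-e_i\in S(\hat\omega)$ is positive at $i$, and Lemma 1(b) applies. Conversely, if $\hat z\in S(\hat\omega)$ vanishes at $i'$, then $(\hat z+e_i)/(2\Delta)\in S(\omega)$. ∎

Next we use the decomposition of Frank and Tardos (1987), with inexact input. Put:

$$\varepsilon=\frac1{4n\Delta},\qquad\bar Q=2^{n^2}\varepsilon^{-n},\qquad\Lambda=2n\Delta\bar Q$$

Given $\eta\in\mathbb Q^n$, the algorithm of Lenstra *et al.* (1982, Proposition 1.39) finds in polynomial time an integer $Q\in[1,\bar Q]$ and $v\in\mathbb Z^n$ with $\|Q\eta-v\|_\infty\le\varepsilon$.

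A *decomposition* of $q$ starts from $r_1=q$ and $\omega_0=0$. Write $t_j=\|r_j\|_\infty$. For $j=1,\dots,n$, put $r_{j+1}=0$ if $t_j=0$. Otherwise choose a rational $\eta_j$ with $\|\eta_j-r_j/t_j\|_\infty\le\varepsilon/\bar Q$, obtain $Q_j,v_j$ from that algorithm, and put:

$$r_{j+1}=Q_jr_j-t_jv_j,\qquad\omega_j=\Lambda\omega_{j-1}+v_j\tag{9}$$

Let $\nu$ be the number of indices $j\le n$ with $t_j>0$.

**Lemma 3:** Every decomposition has $t_{j+1}\le t_j$ and $t_{\nu+1}=0$. For $j\le\nu$, it has $\|v_j\|_\infty\le\bar Q$ and $\|\omega_j\|_\infty\le\Lambda^j$. For short $a$ and $0\le j\le\nu$:

(a) If $a^T\omega_j\ne0$, it has the sign of $a^Tq$.

(b) If $a^T\omega_j=0$, then $|a^Tq|\le n\Delta t_{j+1}$.

In particular, $a^T\omega_\nu$ and $a^Tq$ have the same sign.

**Proof:** By construction, $t_{j+1}\le2\varepsilon t_j\le t_j/2$. This and integrality give the bound on $v_j$, from which the bound on $\omega_j$ follows.

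If a coordinate of $r_j$ equals $0$ or $\pm t_j$, the same coordinate of $r_{j+1}$ is an integer multiple of $t_j$, hence zero. So nonempty supports shrink strictly, and $t_{\nu+1}=0$.

For short $a$, we have $Q_ja^Tr_j=t_ja^Tv_j+a^Tr_{j+1}$ and $|a^Tr_{j+1}|\le t_j/2$. Thus $a^Tq$ has the sign of the first nonzero term of $a^Tv_1,\dots,a^Tv_\nu$. Since $|a^Tv_l|\le\Lambda/2$, the integer $a^T\omega_j$ has the sign of the first nonzero term among the first $j$. This proves (a).

If $a^T\omega_j=0$, those $j$ terms all vanish. Then $Q_1\cdots Q_j\,a^Tq=a^Tr_{j+1}$, which proves (b). ∎

A network is continuous, so it cannot extract binary digits correctly for every input. The next lemma lets us choose a few extraction rules that never all fail together.

**Lemma 4:** Let $q\in\mathbb R^n$, let $U\ge1$ be an integer, and put $V=n\cdot n!\,U^n$. There are at most $n$ positive numbers $\mu_l$ such that every nonzero $|a^Tq|$ with $a\in\mathbb Z^n$ and $\|a\|_\infty\le U$ lies in some interval $[\mu_l,V\mu_l]$.

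**Proof:** Among these vectors, successively choose $a_l$ outside the span of $a_1,\dots,a_{l-1}$ so as to minimize $\mu_l=|a_l^Tq|$. Then $\mu_1\le\dots\le\mu_n$.

Given $a\neq0$, let $l$ be least with $a$ in the span of $a_1,\dots,a_l$. Then $|a^Tq|\ge\mu_l$. By Cramer's rule, the coefficients of $a$ in these vectors have absolute value at most $n!\,U^n$. Hence $|a^Tq|\le V\mu_l$. Finally, discard the $\mu_l$ that are zero. ∎

**Lemma 5:** From a solver with $T$ gates, one can construct $n^2+1$ networks in time polynomial in $L$ and $T$. Each has everywhere nonnegative outputs $\varphi$, $t_j$ and $\beta_{ij}$, for $i\le2n$ and $j\le n$, and:

(a) If $\varphi(q)=0$, the $t_j$ come from a decomposition of $q$. Moreover, $\beta_{ij}=t_j$ if $j\le\nu$ and $i\notin\mathcal I(\omega_j)$, and $\beta_{ij}=0$ otherwise.

(b) For every real $q$, at least one network has $\varphi(q)=0$.

**Proof:** Let $b$ be the least integer with $3\cdot2^{-b}\le\varepsilon/\bar Q$. Put $U=2^{b+1}(2\bar Q)^n$, and take $V$ from Lemma 4. Network number $s\in\{1,\dots,n^2+1\}$ uses the constant $\Gamma=(2V^2)^s\ge2^b$. It has $n$ stages. Stage $j$ computes $t=t_j=\|r_j\|_\infty$ and represents the bits 0 and 1 by the values $0$ and $t$.

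*Digits.* For each coordinate $r$ of $r_j$, put $\rho_1=r+t$ and, for $l=1,\dots,b$:

$$g_l=\min\{t,[\Gamma(\rho_l-t)-t]_+\},\qquad\rho_{l+1}=2(\rho_l-g_l)\tag{10}$$

Always $0\le g_l\le t$. Say that this step *fails* if $0<g_l<t$, which happens only if:

$$t<\Gamma(\rho_l-t)<2t\tag{11}$$

Let $\varphi$ be the sum of $\min\{g_l,t-g_l\}$ over all steps, coordinates and stages. It vanishes exactly when no step fails.

Suppose that $t>0$ and no step fails. If $g_l=0$, then $\rho_l\le t+t/\Gamma$. If $g_l=t$, then $\rho_l\ge t$. Induction gives $0\le\rho_l\le2t+2^{l-1}t/\Gamma$, so $0\le\rho_{b+1}\le3t$. Since

$$\frac rt=-1+\sum_{l=1}^b2^{1-l}\frac{g_l}t+2^{-b}\frac{\rho_{b+1}}t$$

the bits $g_l$ encode an admissible $\eta_j$.

*Boolean computation.* Implement NOT by $t-g$ and AND by $\min\{g,\tilde g\}$. Import a bit $g$ from the preceding stage as $\min\{g,t\}$. This is correct in the absence of failures, since then $t_j\le t_{j-1}$. All these values stay in $[0,t]$ even after a failure.

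A circuit of size polynomial in $L$ computes the bits of $Q_j,v_j,\omega_j$ from those of $\eta_j,\omega_{j-1}$. Our constants satisfy:

$$\|2\Delta\omega_j-E_i\|_\infty\le3\Delta\Lambda^n\le2^{4L^2}$$

So, by Lemma 2(b), one copy of the solver for each $i$ decides whether $i\notin\mathcal I(\omega_j)$. Let $\beta_{ij}$ be the value that represents this bit.

*Update.* For $|r|\le t$, the product of $r$ with the bit represented by $g$ is:

$$\min\{g,[r]_+\}-\min\{g,[-r]_+\}$$

Summing with powers of two gives $Q_jr_j$. If $v_j$ is encoded as a difference of nonnegative binary vectors, then $t_jv_j$ is a fixed linear function of its bit values. Thus the network computes $r_{j+1}$ exactly. If $t_j=0$, all values in this and later stages vanish. This proves (a). The lengths of the networks and the bit lengths of their coefficients are polynomial in $L$ and $T$.

*A network without failure.* Consider the first failed step of a network, in stage $j$. Until then the computation follows (9). By induction, $t_j$ and each coordinate of $r_j$ have the form $a^Tq$, with $a$ integer and $\|a\|_\infty\le(2\bar Q)^{j-1}$. Also $\rho_l=2^{l-1}r+mt$ for an integer $m$ with $|m|\le2^{l-1}$.

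Hence the positive numbers $\rho_l-t$ and $t$ are both covered by Lemma 4. Say that they lie in $[\mu,V\mu]$ and $[\tilde\mu,V\tilde\mu]$, respectively. By (11):

$$\frac{\tilde\mu}{V\mu}<\Gamma<\frac{2V\tilde\mu}{\mu}$$

This open interval contains at most one power of $2V^2$. There are at most $n^2$ such intervals, and they depend only on $q$ and $U$. So at most $n^2$ networks have a failure, which proves (b). ∎

We now reach the main result.

**Theorem 2:** Let $(A,B)$ be an integer pair of encoding length $L$ that satisfies A1.

(a) From a solver with $T$ gates, one can compute a rational convex form of $(A,B)$ in time polynomial in $L$ and $T$. It reproduces all of $S(q)$ for every real $q$.

(b) From a rational monotone lift or convex form of encoding length $L'$, one can compute a solver in time polynomial in $L$ and $L'$.

**Proof:** (a) For each network of Lemma 5 and each $i,j$, put an index $\alpha$ in $\mathcal A_i$ with:

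$$h_\alpha=n\Delta t_j,\qquad c_\alpha=\varphi+\sum_{l=j}^n\beta_{il}\tag{12}$$

These outputs are nonnegative. By Proposition 1, it suffices to verify T1 and T2.

Suppose that $h_\alpha>0$ and $c_\alpha=0$. Then $\varphi=0$, $j\le\nu$ and $\beta_{i\nu}=0$. Hence $i\in\mathcal I(\omega_\nu)$, and this set equals $\mathcal I(q)$ by Lemmas 2(a) and 3. This is T1.

Now let $z=Z_Jq$ be a basic solution with $z_i>0$, and choose a network with $\varphi(q)=0$. By Lemma 3(a), each $Z_J\omega_l$ is nonnegative and is supported within the support of $z$. Thus $Z_J\omega_l\in S(\omega_l)$.

Let $m\ge0$ be the last index with $(Z_J\omega_m)_i=0$. Lemma 3(b) gives $0<z_i\le n\Delta t_{m+1}$, so $m<\nu$. For $m<l\le\nu$ we have $i\in\mathcal I(\omega_l)$. Hence $\beta_{il}=0$ for all $l>m$. The index $\alpha$ with $j=m+1$ therefore has $c_\alpha=0$ and $h_\alpha\ge z_i$. This is T2.

(b) The LCP in (2) is solved by minimizing the convex function $w^T(Mw+\ell(q))$ over its feasible set. This can be done exactly, or infeasibility detected, in polynomial time (Kozlov *et al.*, 1979). Converting that algorithm into a circuit gives a solver. ∎

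**Corollary 1:** On any class of integer pairs satisfying A1, Problem 1 with rational $q$ is solvable in polynomial time if and only if convex forms can be computed in polynomial time.

**Proof:** A polynomial-time algorithm can be converted into a solver in polynomial time, and Theorem 2(a) applies. Conversely, compute a convex form and solve it. ∎

A pair is $P_*(\kappa)$ if $Au=Bv$ implies:

$$(1+4\kappa)\sum_{u_iv_i>0}u_iv_i+\sum_{u_iv_i<0}u_iv_i\ge0$$

**Corollary 2:** Let $A,B$ be integer matrices such that $(AD,B)$ is $P_*(\kappa)$ for a given integer $\kappa\ge0$ and some positive diagonal $D$, which need not be given. Then A1 holds, and a convex form can be computed in time polynomial in $L$ and $\kappa$.

**Proof:** If $(A+B)u=0$, the defining inequality applied to $D^{-1}u$ and $-u$ gives $u=0$. Expand $\det(A+B)\ne0$ one column at a time, always keeping a nonzero term. This finds a basis with one column from each complementary pair.

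After exchanging some $x_i$ with $y_i$, Problem 1 becomes a standard LCP whose matrix is $P_*(\kappa)$ up to a positive row scaling. Such a matrix is sufficient (Väliaho, 1996). Its solution sets are therefore convex, and feasibility implies solvability (Cottle *et al.*, 1989). So A1 holds.

By E.-Nagy and Végh (2026, Theorem 1.5), this LCP can be solved, or shown infeasible, in time polynomial in its encoding length and in the best value of $\kappa$ over row scalings. Apply Theorem 2(a). ∎

## CONVERGENCE ANALYSIS

Let $(A,B)$ be a real pair satisfying A1, and fix a convex form. Its power penalty equation is the following.

**Problem 3:** For $\lambda>0$ and $k>0$, find $w_\lambda$ with:

$$2(f^Tw_\lambda)f+C^Tq-\lambda G^T[Rq-Gw_\lambda]_+^{1/k}=0\tag{13}$$

The left side is the gradient of a convex function, even if Problem 1 is not monotone. Standard penalty arguments therefore apply.

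**Theorem 3:** Suppose that A1 holds and $S(q)\ne\emptyset$. Then Problem 3 is solvable for all $\lambda,k>0$. There are constants $C_1,C_2,\delta>0$, independent of $\lambda$ and $k$, such that every solution satisfies:

$$\operatorname{dist}(Pw_\lambda,S(q))\le C_1(C_2/\lambda)^k\quad\text{whenever }(C_2/\lambda)^k\le\delta$$

**Proof:** Consider minimizing

$$(f^Tw)^2+q^TCw+\frac{\lambda k}{k+1}\sum_i|s_i|^{1+1/k}$$

over the polyhedron $Gw+s\ge Rq$. A common recession direction $(w,s)$ of the function and the polyhedron has $s=0$, $f^Tw=0$, $Gw\ge0$ and $q^TCw\le0$. Since Problem 2 has an optimum, $q^TCw=0$, and the function is constant in that direction. So the minimum is attained (Rockafellar, 1970, Theorem 27.3). Eliminating $s$ gives a solution of (13).

For any solution, put $s=[Rq-Gw_\lambda]_+$ and $\mu=\lambda s^{1/k}$. Let $w^*$ solve Problem 2, with multiplier $\mu^*$. Convexity and complementary slackness give:

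$$0\le(\mu-\mu^*)^TG(w_\lambda-w^*)\le(\mu^*-\mu)^Ts$$

Hence $\lambda\|s\|_\infty^{1+1/k}\le\|\mu^*\|_1\|s\|_\infty$. So $\|s\|_\infty\le(C_2/\lambda)^k$, where $C_2=1+\|\mu^*\|_1$.

The pair $(w_\lambda,\mu)$ satisfies the optimality conditions of Problem 2 with $Rq$ replaced by $Rq-s$. The map from $s$ to the optimal set has a graph that is a finite union of polyhedra. Such a map is locally upper Lipschitz (Robinson, 1981). Thus, for small $s$, the point $w_\lambda$ lies within a constant multiple of $\|s\|_\infty$ of the unperturbed optimal set. Applying $P$ completes the proof. ∎

## CONCLUSION

An HLCP has an exact monotone lift precisely when its solution sets and its set of solvable right-hand sides are convex. A convex program with one squared term then suffices. For integer pairs in this class, the smallest reformulation and the smallest solver have polynomially related sizes, up to a polynomial in $L$.

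The polynomials have high degree, and the construction uses an existing solver. We therefore claim no faster algorithm and no polynomial bound independent of $\kappa$. For arbitrary real matrices, we prove only the bound $O(n3^n)$.
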